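\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{thm}{Theorem}
\newtheorem*{thmS}{Theorem S1}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\pr}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\var}{var}
\newcommand{\Eh}{\widehat{\mathrm E}}
\newcommand{\daug}{\widehat\delta^{\mathrm{aug}}}
\newcommand{\dfit}{\widehat\delta^{\mathrm{fit}}}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\dto}{\stackrel{d}{\to}}

\begin{document}
\begin{center}
{\LARGE A Short Proof of Asymptotic Normality in Clinical Trials
with Adaptively Optimized Treatment Assignment}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
When interim data determine the allocation ratio of a randomized trial,
the observations become dependent. Zhang, Zhang and Liu (2025) show that a
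class of weighted and augmented treatment effect estimators is nevertheless
asymptotically normal. We prove their theorem, under its original
assumptions, from one variance bound and the central limit theorem for
independent and identically distributed (i.i.d.) variables. The estimator
is written in terms of sums that are linear in the treatment indicators,
and each sum is compared with its counterpart in a non-adaptive trial. No
conditional, martingale or triangular-array limit theorem is needed. The
same calculation handles estimated weights and identifies the optimal
augmentation functions. For estimated augmentation functions, a
counterexample shows that convergence alone is insufficient. We prove the
corresponding equivalence and optimality results under a standard
regularity condition that covers the working models used by those authors.

\section{Introduction}\label{intro}

The precision of a randomized clinical trial depends on how baseline
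covariates enter the analysis \citep[e.g.,][]{t08} and on how patients are
divided between treatments \citep{n34}. The best division involves outcome
variances that are seldom known in advance, so it is natural to learn them
from a first group of patients \citep{h11,t23}. \citet{z25}, hereafter ZZL,
study such a design together with estimators that weight the stages and
adjust for covariates. Their Theorem 1 gives the limiting normal
distribution of every estimator in this class. Their Theorem 2 carries the
result over to estimated weights and augmentation functions.

Several methods are available for dealing with the dependence between
stages. ZZL apply a central limit theorem conditionally on stage 1 and then
study the joint distribution function of the two stages. They let the two
sample sizes grow one after the other, so an additional uniformity argument
is needed when the sizes grow together. Martingale central limit theorems
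\citep[e.g.,][]{k20,h21} allow simultaneous growth, once convergence of
conditional variances and a Lindeberg-type condition have been verified.
\citet{n25} use conditional normal approximation and fourth moments to
treat allocations whose limits may be random. The work closest to ours is
that of \citet{l23}, who build on \citet{h11}. They generate assignments
from uniform variables and compare the adaptive experiment with a limiting
non-adaptive one. Their results concern a different, pooled estimator, and
use moments of order above two, a convergence rate for the allocation, and
sample splitting in the design.

In this article, we obtain Theorem 1 of ZZL without these tools or extra
assumptions, except for the comparison with a non-adaptive trial, which we
borrow. The simplification comes from making that comparison only for sums
of the form $\sum_i(A_i-\pi)V_i$, where $A_i$ is a treatment indicator,
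$\pi$ is the allocation probability, and $V_i$ is a fixed function of
covariates and potential outcomes. The mean squared error of the comparison
then factors into a design term and a patient term. All random denominators
and weights stay outside the sums, where Slutsky's theorem deals with them.
The proof consists of the three displays
\eqref{key}--\eqref{expand} in Appendix B.

We also prove the conclusions of Theorem 2 of ZZL, with one qualification.
Their text refers to regularity conditions, but the theorem asks only that
the estimated functions converge, and read literally it is false
(Remark \ref{counter}). We therefore state a regularity condition
explicitly. Theorem 1 needs no such addition.

\section{Preliminaries}\label{pre}

A patient is described by $Z=(W,Y(1),Y(0))$, where $W$ is a covariate vector
and $Y(a)$ is the potential outcome under treatment $a\in\{0,1\}$. Assume
$\E\{Y(a)^2\}<\infty$, and write
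\[
\mu_a=\E\{Y(a)\},\qquad e_a=Y(a)-\mu_a,\qquad m_a(W)=\E\{Y(a)\mid W\}.
\]
The estimand is $\delta=g(\mu_1)-g(\mu_0)$, where $g$ is continuously
differentiable near $\mu_1$ and $\mu_0$.

Limits are taken as the stage 1 sample size $n_1$ tends to infinity. Two
estimators are \emph{asymptotically equivalent} if they differ by
$o_p(n_1^{-1/2})$. An estimator may be given any value on an event of
vanishing probability on which its formula is undefined. We write
$\|h\|_2=[\E\{h(W)^2\}]^{1/2}$, holding $h$ fixed in the expectation if it
is random.

\section{Adaptive Design}\label{design}

Stage $s=1,2$ enrolls $n_s$ patients, whose vectors $Z_{si}$ are independent
copies of $Z$. Each of them receives treatment 1 with probability $\pi_s$.
Here $\pi_1\in(0,1)$ is fixed and $\pi_2$ is an arbitrary function of the
stage 1 data. Following ZZL, we assume
\begin{equation}\label{assume}
n_1/n_2\to\lambda\in(0,\infty),\qquad \pi_2\pto\pi_2^*\in(0,1),
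\end{equation}
with $\pi_2^*$ constant. Put $\pi_1^*=\pi_1$.

Let $U_{si}$ be independent uniform variables on $(0,1)$, independent of
all patients. Without changing the distribution of the trial, we generate
the actual assignments $A_{si}$, together with comparison assignments
$A_{si}^*$, by
\begin{equation}\label{couple}
A_{si}=I(U_{si}\le\pi_s),\qquad A_{si}^*=I(U_{si}\le\pi_s^*).
\end{equation}
The observed outcome is $Y_{si}=Y_{si}(A_{si})$. The pairs
$(Z_{si},A_{si}^*)$ are mutually independent, and identically distributed
within each stage.

Let $\Eh_s$ denote the average over stage $s$, with the index $i$
suppressed. For a function $V$ of $Z$, define the linear maps
\[
S_s(V)=\sqrt{n_1}\,\Eh_sV,\quad
G_s(V)=\sqrt{n_1}\,\Eh_s\{(A_s-\pi_s)V\},\quad
G_s^*(V)=\sqrt{n_1}\,\Eh_s\{(A_s^*-\pi_s^*)V\}.
\]

\section{Treatment Effect Estimation}\label{est}

Let $\widehat\mu_a^{(s)}$ be the mean outcome in arm $a$ of stage $s$. For
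$\theta\in[0,1]$, write $(\theta_1,\theta_2)=(\theta,1-\theta)$ and
$\widehat\mu_a(\theta)=\sum_s\theta_s\widehat\mu_a^{(s)}$. The estimators of
ZZL are
\[
\daug(b_1,b_2,\theta)=g\{\widehat\mu_1(\theta)\}-g\{\widehat\mu_0(\theta)\}
-\sum_s\Eh_s\{(A_s-\pi_s)b_s(W)\},
\]
where $\|b_s\|_2<\infty$. Their limiting distribution is expressed through
\begin{equation}\label{psi}
\psi_s=\theta_s\left\{\frac{g'(\mu_1)A_s^*e_1}{\pi_s^*}
-\frac{g'(\mu_0)(1-A_s^*)e_0}{1-\pi_s^*}\right\}-(A_s^*-\pi_s^*)b_s(W).
\end{equation}

\begin{thm}\label{thm1}
Assume \eqref{assume}. For every fixed $(b_1,b_2,\theta)$,
\[
\sqrt{n_1}\{\daug(b_1,b_2,\theta)-\delta\}
=\sqrt{n_1}\sum_s\Eh_s\psi_s+o_p(1)
\dto N\big(0,\sigma^2(b_1,b_2,\theta)\big),
\]
where $\sigma^2(b_1,b_2,\theta)=\var(\psi_1)+\lambda\var(\psi_2)$. The same
expansion holds if the estimator is computed with any random weight
$\widetilde\theta\pto\theta$.
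\end{thm}

This contains Theorem 1 of ZZL, and adds an expansion in independent
variables. To read off the best estimator, set
\[
T=g'(\mu_1)e_1-g'(\mu_0)e_0,\qquad
K_s=\frac{g'(\mu_1)e_1}{\pi_s^*}+\frac{g'(\mu_0)e_0}{1-\pi_s^*}.
\]
Since $A/\pi=1+(A-\pi)/\pi$ and $(1-A)/(1-\pi)=1-(A-\pi)/(1-\pi)$,
\begin{equation}\label{split}
\psi_s=\theta_sT+(A_s^*-\pi_s^*)\{\theta_sK_s-b_s(W)\}.
\end{equation}
The factor $A_s^*-\pi_s^*$ is centered and independent of $Z$. Hence
$\E\psi_s=0$ and
\begin{equation}\label{var}
\var(\psi_s)=\theta_s^2\E(T^2)
+\pi_s^*(1-\pi_s^*)\E\big[\{\theta_sK_s-b_s(W)\}^2\big].
\end{equation}
For a given $\theta$, the best choice is therefore
$b_s=\theta_s\E(K_s\mid W)$. This is the projection familiar from one-stage
trials \citep{t08}.

Suppose that $\widehat\mu_a\pto\mu_a$ and that $\widehat m_a$ is an
estimator of $m_a$ with a square-integrable limit $m_a^*$, possibly
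different from $m_a$. The plug-in estimator of $\E(K_s\mid W)$ and its
limit are
\begin{align*}
\widehat\beta_s&=\frac{g'(\widehat\mu_1)(\widehat m_1-\widehat\mu_1)}{\pi_s}
+\frac{g'(\widehat\mu_0)(\widehat m_0-\widehat\mu_0)}{1-\pi_s},\\
\beta_s&=\frac{g'(\mu_1)(m_1^*-\mu_1)}{\pi_s^*}
+\frac{g'(\mu_0)(m_0^*-\mu_0)}{1-\pi_s^*}.
\end{align*}
Let $\phi_s$ be \eqref{psi} with $(\theta_s,b_s)$ replaced by $(1,\beta_s)$,
and let $\sigma_s^{*2}=\var(\phi_s)$. Let $\widehat\sigma_s^2$ be the stage
$s$ sample variance of
\[
\widehat\phi_s=\frac{g'(\widehat\mu_1)A_s(Y_s-\widehat\mu_1)}{\pi_s}
-\frac{g'(\widehat\mu_0)(1-A_s)(Y_s-\widehat\mu_0)}{1-\pi_s}
-(A_s-\pi_s)\widehat\beta_s(W).
\]
We take $\sigma_1^{*2}$ and $\sigma_2^{*2}$ not both zero, as is needed to
define
\[
\theta^*=\frac{\lambda\sigma_2^{*2}}{\sigma_1^{*2}+\lambda\sigma_2^{*2}},
\qquad
\widehat\theta=\frac{n_1\widehat\sigma_2^2}
{n_2\widehat\sigma_1^2+n_1\widehat\sigma_2^2}.
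\]
With
$\dfit(\theta)=\daug(\theta\widehat\beta_1,(1-\theta)\widehat\beta_2,\theta)$,
the estimator that ZZL recommend is $\dfit(\widehat\theta)$.

We say that a data-dependent function $\widetilde h$ \emph{converges
regularly} to a square-integrable $h$ if $\|\widetilde h-h\|_2\pto0$ and,
with probability tending to one, $\widetilde h-h$ belongs to a fixed Donsker
class for the distribution of $W$. No rate is required, and $\widetilde h$
may use the data of both stages.

\begin{thm}\label{thm2}
Assume \eqref{assume}.
\begin{enumerate}
\item[(a)] Fix $(b_1,b_2,\theta)$, let $\widetilde\theta\pto\theta$, and let
$\widetilde b_1,\widetilde b_2$ be data-dependent functions. Then
$\daug(\widetilde b_1,\widetilde b_2,\widetilde\theta)$ is asymptotically
equivalent to $\daug(b_1,b_2,\theta)$ if and only if
\begin{equation}\label{rem}
G_1(\widetilde b_1-b_1)+G_2(\widetilde b_2-b_2)\pto0.
\end{equation}
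This holds whenever each $\widetilde b_s$ converges regularly to $b_s$.
\item[(b)] Suppose each $\widehat m_a$ converges regularly to $m_a^*$. Then
$\widehat\sigma_s^2\pto\sigma_s^{*2}$, $\widehat\theta\pto\theta^*$, and
$\dfit(\widehat\theta)$ is asymptotically equivalent to
$\daug(\theta^*\beta_1,(1-\theta^*)\beta_2,\theta^*)$. No $\dfit(\theta)$
with $\theta\in[0,1]$ has a smaller asymptotic variance. If
$(m_1^*,m_0^*)=(m_1,m_0)$, then no $\daug(b_1,b_2,\theta)$ has a smaller one.
\end{enumerate}
\end{thm}

\begin{rmk}\label{models}
Suppose $\widehat m_a=m_a(\cdot\,;\widehat\xi)$, where
$\widehat\xi\pto\xi^*\in\mathbb R^d$, and that
$|m_a(w;\xi)-m_a(w;\xi')|\le L(w)|\xi-\xi'|$ for $\xi,\xi'$ near $\xi^*$,
with $\|L\|_2<\infty$. Such a family, with $\xi$ in a bounded set, is Donsker
\citep[Example 19.7]{v98}, so $\widehat m_a$ converges regularly. This covers
linear and logistic regression with square-integrable regressors, whether
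or not the model is correct, and cell means when $W$ takes finitely many
values. The last two are the working models in the simulations and the
application of ZZL.
\end{rmk}

\begin{rmk}\label{counter}
Regular convergence cannot be replaced by convergence in $\|\cdot\|_2$, or
even by uniform convergence. The reason is overfitting, as described by
\citet{c18}. Let $g$ be the identity, $n_1=n_2=n$ and $\pi_1=\pi_2=1/2$. Let
$W$ be uniform on $(0,1)$, and let $Y(1),Y(0)$ be independent standard
normal variables, independent of $W$. Define $f_n(w)=n^{-1/4}$ if $w$ is the
covariate value of a treated stage 1 patient, and $f_n(w)=0$ otherwise. Then
$f_n\to0$ uniformly. Because the covariate values are almost surely distinct,
\[
G_1(f_n)=\tfrac12n^{1/4}\,\Eh_1A_1\pto\infty,\qquad G_2(f_n)=0.
\]
Theorem \ref{thm1} now gives
$\sqrt n\{\daug(f_n,0,1/2)-\delta\}=O_p(1)-G_1(f_n)\pto-\infty$.

The Chebyshev bound in the proof of Theorem 2 of ZZL omits cross terms,
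which need not vanish when $\widetilde b_s$ is fitted to stage $s$. They do
vanish if $\widetilde b_s$ is computed before stage $s$ begins. In that case
$G_s(\widetilde b_s-b_s)$ has second moment at most
$(n_1/n_s)\|\widetilde b_s-b_s\|_2^2$ given the earlier data, so convergence
in $\|\cdot\|_2$ suffices for \eqref{rem}.
\end{rmk}

\section{Discussion}\label{disc}

The proof shows why the adaptation leaves no trace in the limit beyond the
value of $\pi_2^*$. Using $\pi_2$ in place of $\pi_2^*$ changes the
treatment of an expected fraction $\E|\pi_2-\pi_2^*|$ of the stage 2
patients. After centering, these changes are uncorrelated, so they
contribute at most that order of variance. It is enough for the fraction to
tend to zero, however slowly.

The argument does require a constant limit $\pi_2^*$. When the limit is
random, as can happen if allocation favors the apparently better arm,
estimators of this kind can have non-normal limits \citep{n25}. Also, the
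optimality in Theorem \ref{thm2} is within the class considered by ZZL.
Estimators that pool patients across stages can be more efficient
\citep{l23}.

\section*{Appendix A: Extension to Covariate-Dependent Randomization and
Multiple Stages}

Consider a fixed number $k$ of stages, with
$n_1/n_s\to\lambda_s\in(0,\infty)$. Stage $s$ uses a propensity score $p_s$
determined by the earlier stages, and $\|p_s-p_s^*\|_2\pto0$ for a fixed
function $p_s^*$. Replace $\pi_s$ and $\pi_s^*$ by $p_s(W)$ and $p_s^*(W)$
in \eqref{couple} and in the definitions of $G_s$, $G_s^*$, $\daug$, $\psi_s$
and $K_s$. Let $\widehat\mu_1^{(s)}$ and $\widehat\mu_0^{(s)}$ be weighted
means of the outcomes, with weights proportional to $A_s/p_s(W)$ and
$(1-A_s)/\{1-p_s(W)\}$.

\begin{thmS}
Suppose all $p_s$ and $p_s^*$ take values in $[\kappa,1-\kappa]$ for a
constant $\kappa>0$. For fixed square-integrable $b_1,\dots,b_k$ and fixed
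weights $\theta_1,\dots,\theta_k$ with sum one,
\[
\sqrt{n_1}(\daug-\delta)\dto N\Big(0,\sum_s\lambda_s\var(\psi_s)\Big).
\]
\end{thmS}

The supplementary results of ZZL do not state the bound involving $\kappa$.
Some restriction on the propensity scores is needed for $\var(\psi_s)$ to
be finite.

\section*{Appendix B: Proofs}

\subsection*{Proof of Theorem 1}

Let $V$ be a fixed square-integrable function of $Z$, and put
$d_s=|\pi_s-\pi_s^*|$. By \eqref{couple}, $A_{si}$ and $A_{si}^*$ differ
exactly when $U_{si}$ falls in an interval of length $d_s$. Given $\pi_s$
and $Z_{s1},\dots,Z_{sn_s}$, the differences $A_{si}-A_{si}^*$ are thus
independent, with mean $\pi_s-\pi_s^*$ and variance at most $d_s$. Since
$\pi_s$ is independent of the stage $s$ patients,
\begin{equation}\label{key}\tag{B.1}
\E\big[\{G_s(V)-G_s^*(V)\}^2\big]\le\frac{n_1}{n_s}\,\E(d_s)\,\E(V^2)\to0.
\end{equation}
Here $\E(d_s)\to0$ because $d_s\le1$ and $d_s\pto0$.

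The centered i.i.d.\ sums $G_s^*(V)$ and $S_s(e_a)$ have bounded variances,
so they are $O_p(1)$. By \eqref{key}, so is $G_s(V)$. In particular,
$\bar A_s=\Eh_sA_s=\pi_s+G_s(1)/\sqrt{n_1}\pto\pi_s^*$. The definition of
the arm means and \eqref{key} then give
\begin{equation}\label{arms}\tag{B.2}
\begin{aligned}
\sqrt{n_1}(\widehat\mu_1^{(s)}-\mu_1)
&=\frac{\pi_sS_s(e_1)+G_s(e_1)}{\bar A_s}
=S_s(e_1)+\frac{G_s^*(e_1)}{\pi_s^*}+o_p(1),\\
\sqrt{n_1}(\widehat\mu_0^{(s)}-\mu_0)
&=\frac{(1-\pi_s)S_s(e_0)-G_s(e_0)}{1-\bar A_s}
=S_s(e_0)-\frac{G_s^*(e_0)}{1-\pi_s^*}+o_p(1).
\end{aligned}
\end{equation}
These quantities are $O_p(1)$. Let $\widetilde\theta\pto\theta$, which
includes the case $\widetilde\theta=\theta$. Using first the
differentiability of $g$, and then \eqref{arms} and \eqref{key}, we obtain
\begin{equation}\label{expand}\tag{B.3}
\begin{aligned}
&\sqrt{n_1}\{\daug(b_1,b_2,\widetilde\theta)-\delta\}\\
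&\quad=\sum_s\Big[\theta_s\sqrt{n_1}\big\{g'(\mu_1)(\widehat\mu_1^{(s)}-\mu_1)
-g'(\mu_0)(\widehat\mu_0^{(s)}-\mu_0)\big\}-G_s(b_s)\Big]+o_p(1)\\
&\quad=\sum_s\big\{\theta_sS_s(T)+G_s^*(\theta_sK_s-b_s)\big\}+o_p(1).
\end{aligned}
\end{equation}
By \eqref{split}, the $s$th term of the last sum is
$\sqrt{n_1}\,\Eh_s\psi_s$. The two terms are independent, and each is a
normalized sum of centered i.i.d.\ variables with finite variance. The
classical central limit theorem completes the proof. \qed

\subsection*{Two facts about Donsker classes}

Theorem \ref{thm2} uses its regularity condition only through two standard
facts about i.i.d.\ copies $W_1,W_2,\dots$ of $W$. Let $\mathcal F$ be a
Donsker class, to which we may add the zero function. Write
$\mathcal F_r=\{f\in\mathcal F:\|f\|_2\le r\}$ and
$\nu_nf=n^{-1/2}\sum_{i\le n}\{f(W_i)-\E f(W)\}$. Probabilities are outer
probabilities where necessary.
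\begin{enumerate}
\item[(D1)] For each $\epsilon>0$, the quantity
$q(n,r)=\pr(\sup_{f\in\mathcal F_r}|\nu_nf|>\epsilon)$ satisfies
$\lim_{r\downarrow0}\limsup_nq(n,r)=0$ \citep[Section 2.1.2]{v96}.
\item[(D2)]
$\sup_{f\in\mathcal F_1}\big|n^{-1}\sum_{i\le n}f(W_i)^2-\|f\|_2^2\big|\pto0$
\citep[Lemma 2.10.14]{v96}.
\end{enumerate}

\subsection*{Consistency of $\widehat\theta$}

Assume the conditions of Theorem \ref{thm2}(b), and write
$|X|_s=(\Eh_sX^2)^{1/2}$. The stage $s$ covariates are i.i.d., so (D2) gives
$|\widehat m_a-m_a^*|_s\pto0$. For a fixed square-integrable function $V$ of
$Z$, we have $|V|_s=O_p(1)$ and
\[
\E\big\{|(A_s-A_s^*)V|_s^2\big\}=\E(d_s)\E(V^2)\to0.
\]
Now $\widehat\phi_s$ is a linear combination of $1$, $Y(1)$, $Y(0)$,
$\widehat m_1$, $\widehat m_0$ and their products with $A_s$, and its
coefficients converge in probability. Replacing in turn $\widehat m_a$ by
$m_a^*$, $A_s$ by $A_s^*$, and the coefficients by their limits produces
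$\phi_s$. Hence $|\widehat\phi_s-\phi_s|_s\pto0$.

The sample standard deviations of $\widehat\phi_s$ and $\phi_s$, with
divisor $n_s$, differ by at most $|\widehat\phi_s-\phi_s|_s$. The latter
tends to $\sigma_s^*$ by the law of large numbers. Thus
$\widehat\sigma_s^2\pto\sigma_s^{*2}$ and $\widehat\theta\pto\theta^*$. \qed

\subsection*{Proof of Theorem 2}

(a) By definition,
\[
\sqrt{n_1}\{\daug(b_1,b_2,\widetilde\theta)
-\daug(\widetilde b_1,\widetilde b_2,\widetilde\theta)\}
=\sum_sG_s(\widetilde b_s-b_s).
\]
By Theorem \ref{thm1}, $\daug(b_1,b_2,\widetilde\theta)$ is asymptotically
equivalent to $\daug(b_1,b_2,\theta)$. This proves the criterion
\eqref{rem}. It remains to show that
\begin{equation}\label{equi}\tag{B.4}
G_s(\widetilde h-h)\pto0
\quad\text{whenever $\widetilde h$ converges regularly to $h$.}
\end{equation}
We apply the usual argument \citep[Lemma 19.24]{v98} within each arm, after
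conditioning on the assignments as in \citet{b18}.

Let $M_a$ be the size of arm $a$ in stage $s$, and let $\nu^{(a)}$ be the
process $\nu_{M_a}$ computed from the covariates of that arm, with
$\nu_0=0$. Writing $f=\{f-\E f(W)\}+\E f(W)$ and splitting the sum by arm
gives, for every square-integrable $f$,
\[
|G_s(f)|\le\sqrt{n_1/n_s}\,\big(|\nu^{(1)}f|+|\nu^{(0)}f|\big)
+\|f\|_2\,|G_s(1)|.
\]
At $f=\widetilde h-h$, the last term is $o_p(1)$. The vector of stage $s$
assignments is independent of the stage $s$ covariates. Given that vector,
the covariates in each arm are therefore an i.i.d.\ sample from the
distribution of $W$. Consequently, for $\epsilon,r>0$,
\[
\pr\{|\nu^{(a)}(\widetilde h-h)|>\epsilon\}
\le\pr(\widetilde h-h\notin\mathcal F_r)+\E\{q(M_a,r)\},
\]
where $\mathcal F$ is the class in the definition of regular convergence.
The first term tends to zero. Since $\bar A_s\pto\pi_s^*\in(0,1)$, we have
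$M_a\pto\infty$, so the upper limit of the second term is at most
$\limsup_nq(n,r)$. Letting $r\downarrow0$ and using (D1) proves \eqref{equi}.

(b) The function $\widehat\beta_s$ is a linear combination of
$\widehat m_1$, $\widehat m_0$ and $1$, with coefficients converging to
those of $\beta_s$. By \eqref{equi},
$G_s(\widehat m_a)=G_s(m_a^*)+o_p(1)$, while $G_s(m_a^*)$ and $G_s(1)$ are
$O_p(1)$. Linearity gives
$G_s(\widehat\beta_s)=G_s(\beta_s)+o_p(1)=O_p(1)$. By (a),
$\dfit(\widetilde\theta)$ is then asymptotically equivalent to
$\daug(\theta\beta_1,(1-\theta)\beta_2,\theta)$ whenever
$\widetilde\theta\pto\theta$. This applies to every constant weight and to
$\widehat\theta\pto\theta^*$.

For this choice of functions $\psi_s=\theta_s\phi_s$, so the asymptotic
variance is
\[
\theta^2\sigma_1^{*2}+\lambda(1-\theta)^2\sigma_2^{*2},
\]
which is smallest at $\theta^*$. If $(m_1^*,m_0^*)=(m_1,m_0)$, then
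$\beta_s=\E(K_s\mid W)$. By \eqref{var}, the displayed quantity is then at
most $\sigma^2(b_1,b_2,\theta)$ for all $b_1$ and $b_2$. \qed

\subsection*{Proof of Theorem S1}

Put $d_s=|p_s-p_s^*|$, and let the generic patient $Z$ be independent of the
trial. For a fixed square-integrable function $V$ of $Z$, define
$\rho_s=(n_1/n_s)\E\{d_s(W)V^2\}$. Since $d_s(W)\le1$ and $d_s(W)\pto0$,
dominated convergence gives $\rho_s\to0$. Conditioning on the earlier stages
and on the stage $s$ patients, as for \eqref{key}, yields
\[
\E\big[\{G_s(V)-G_s^*(V)\}^2\big]\le\rho_s,\qquad
\E\big[\{G_s(V/p_s)-G_s(V/p_s^*)\}^2\big]\le\kappa^{-4}\rho_s.
\]
The second bound, together with the first applied to $V/p_s^*$, shows that
$G_s(V/p_s)=G_s^*(V/p_s^*)+o_p(1)$. Hence
\[
\sqrt{n_1}(\widehat\mu_1^{(s)}-\mu_1)
=\frac{S_s(e_1)+G_s(e_1/p_s)}{1+G_s(1/p_s)/\sqrt{n_1}}
=S_s(e_1)+G_s^*(e_1/p_s^*)+o_p(1).
\]
Exchanging the arms gives
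$\sqrt{n_1}(\widehat\mu_0^{(s)}-\mu_0)
=S_s(e_0)-G_s^*\{e_0/(1-p_s^*)\}+o_p(1)$.
Thus \eqref{expand} holds with $k$ independent terms, and the classical
central limit theorem applies to each. \qed

\begin{thebibliography}{99}

\bibitem[Bugni et al.(2018)]{b18}
Bugni, F. A., Canay, I. A., and Shaikh, A. M. (2018). Inference under
covariate-adaptive randomization. \emph{Journal of the American Statistical
Association} 113, 1784--1796.

\bibitem[Chernozhukov et al.(2018)]{c18}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C.,
Newey, W., and Robins, J. (2018). Double/debiased machine learning for
treatment and structural parameters. \emph{Econometrics Journal} 21,
C1--C68.

\bibitem[Hadad et al.(2021)]{h21}
Hadad, V., Hirshberg, D. A., Zhan, R., Wager, S., and Athey, S. (2021).
Confidence intervals for policy evaluation in adaptive experiments.
\emph{Proceedings of the National Academy of Sciences} 118, e2014602118.

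\bibitem[Hahn et al.(2011)]{h11}
Hahn, J., Hirano, K., and Karlan, D. (2011). Adaptive experimental design
using the propensity score. \emph{Journal of Business and Economic
Statistics} 29, 96--108.

\bibitem[Kato et al.(2020)]{k20}
Kato, M., Ishihara, T., Honda, J., and Narita, Y. (2020). Efficient adaptive
experimental design for average treatment effect estimation.
arXiv:2002.05308.

\bibitem[Li and Owen(2023)]{l23}
Li, H. H. and Owen, A. B. (2023). Double machine learning and design in
batch adaptive experiments. arXiv:2309.15297.

\bibitem[Neyman(1934)]{n34}
Neyman, J. (1934). On the two different aspects of the representative
method. \emph{Journal of the Royal Statistical Society} 97, 558--625.

\bibitem[Niu and Ren(2025)]{n25}
Niu, Z. and Ren, Z. (2025). Assumption-lean weak limits and tests for
two-stage adaptive experiments. arXiv:2505.10747.

\bibitem[Tabord-Meehan(2023)]{t23}
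Tabord-Meehan, M. (2023). Stratification trees for adaptive randomisation in
randomised controlled trials. \emph{Review of Economic Studies} 90,
2646--2673.

\bibitem[Tsiatis et al.(2008)]{t08}
Tsiatis, A. A., Davidian, M., Zhang, M., and Lu, X. (2008). Covariate
adjustment for two-sample treatment comparisons in randomized clinical
trials: a principled yet flexible approach. \emph{Statistics in Medicine}
27, 4658--4677.

\bibitem[van der Vaart(1998)]{v98}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.

\bibitem[van der Vaart and Wellner(1996)]{v96}
van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and
Empirical Processes}. Springer.

\bibitem[Zhang et al.(2025)]{z25}
Zhang, W., Zhang, Z., and Liu, A. (2025). An adaptive design for optimizing
treatment assignment in randomized clinical trials. arXiv preprint,
September 2025.

\end{thebibliography}
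\end{document}
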